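\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Spec}{\mathbf{X}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\leqk}{\leqslant_{+}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\per}{per}

\title{The Asymptotic Spectrum of Nonnegative Matrices is a Complete Invariant for Nonsingular Matrices with Total Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymptotic spectrum of nonnegative matrices was introduced by Chee, Le and Ta to characterize the asymptotic nonnegative rank. They exhibited two of its points, and showed that no point distinguishes a nonsingular triangular matrix from the identity. In this paper, we study how large this spectrum is and what it remembers of a matrix. We prove that it is a complete invariant for nonsingular matrices with total support, a class that contains almost every square nonnegative matrix: two such matrices agree at all spectral points only if they differ by permuting and rescaling rows and columns. This follows from a structural result. For any finite list of distinct prime matrices (nonsingular, doubly stochastic, and neither a direct sum nor a Kronecker product), the vectors of values taken by spectral points fill a set with nonempty interior. In particular, no smooth family with finitely many parameters exhausts the spectrum. Finally, we give an explicit one-parameter family of spectral points defined by semidefinite programs.
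\end{abstract}

\section{Introduction}
\label{sec:intro}

A nonnegative matrix $A$ is a \emph{restriction} of a nonnegative matrix $B$, written $A\leqk B$, if $A=XBY^\top$ for some nonnegative matrices $X,Y$. The nonnegative rank of $A$ is the least $r$ with $A\leqk\id_r$. Its growth rate under Kronecker powers is the asymptotic nonnegative rank, whose logarithm is the exact R\'enyi common information of order zero~\cite{YT20}. Chee, Le and Ta~\cite{CLT} brought this quantity into Strassen's theory~\cite{Str88}. They defined the \emph{asymptotic spectrum} $\Spec$ of nonnegative matrices, and proved that the asymptotic nonnegative rank and subrank of $A$ are the maximum and the minimum of $\phi(A)$ over $\phi\in\Spec$.

They also raised the problem of describing $\Spec$, and obtained two results on it. First, the rank and the fractional cover number $F$ belong to $\Spec$. Second, every $\phi\in\Spec$ takes the value $n$ on every nonsingular triangular matrix of order $n$, whatever its entries are. This leaves two basic questions: \emph{how large is $\Spec$, and how much of a matrix does it forget?} The two known points suggest that it may forget a great deal, since they take the values $n$ and $1$ on all nonsingular positive matrices of order $n$. We show that $\Spec$ has infinitely many degrees of freedom, and that on nonsingular matrices with total support it forgets nothing beyond permutations and scalings.

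\subsection{Notations and Definitions}

Logarithms are natural and $0\in\NN$. We write $H$ for entropy, $D(\cdot\|\cdot)$ for relative entropy, $J$ for an all-ones matrix, and $A[S,T]$ for the submatrix with rows $S$ and columns $T$. We write $A\cong B$ if $B$ is obtained from $A$ by permuting rows and columns and multiplying them by positive numbers.

The set $\Spec$ consists of the maps $\phi$ from nonnegative matrices to $\RR_{\geq0}$ that are additive under $\oplus$, multiplicative under $\otimes$, monotone under $\leqk$, and satisfy $\phi(\id_1)=1$. Its elements are the \emph{spectral points}. Two matrices are \emph{asymptotically equivalent} if all spectral points agree on them.

A nonzero square nonnegative matrix $A$ has \emph{total support} if every edge of the bipartite graph $\supp(A)$ lies in a perfect matching. Positive square matrices and doubly stochastic matrices are examples. A \emph{prime} is a nonsingular doubly stochastic matrix of order at least $2$ whose support graph is connected, and which is not, up to permutations of rows and columns, a Kronecker product of two doubly stochastic matrices of order at least $2$. Two primes are \emph{distinct} if no permutations of rows and columns turn one into the other. For instance, the matrices $\left(\begin{smallmatrix}t&1-t\\1-t&t\end{smallmatrix}\right)$ with $1/2<t<1$ are distinct primes.

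\subsection{Asymptotic equivalence in information theory}

View $A$ and $B$, after normalization, as joint distributions held by two parties. The relation $A\leqk\id_c\otimes B$ says that the parties can produce $A$ exactly from $B$ and a shared random variable with $c$ values, using local channels and local postselection. By Strassen's theorem, asymptotic equivalence means that $N$ copies of either distribution can be turned in this way into $N$ copies of the other, with $o(N)$ shared random bits.

Equivalence of correlated sources has been studied without postselection. Marton~\cite{Mar80} considered exact stationary isomorphisms, and Matveev and Portegies~\cite{MP17} introduced an asymptotic entropy distance. In our setting the postselection may succeed with exponentially small probability, so even the mutual information is not monotone. A large part of our proof consists of controlling the postselection by means of determinants.

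\subsection{Contribution}

Our results are the following.
\begin{enumerate}
\item If $A$ and $B$ are nonsingular and have total support, then (Theorem~\ref{thm:complete})
\[
\phi(A)=\phi(B)\ \text{ for all }\phi\in\Spec\quad\Longleftrightarrow\quad A\cong B.
\]
The triangular matrices of~\cite{CLT} show that total support cannot be dropped. We do not classify singular matrices.

\item For distinct primes $G_1,\dots,G_k$, the set $\{(\phi(G_1),\dots,\phi(G_k)):\phi\in\Spec\}$ has nonempty interior in $\RR^k$, and we locate interior points close to the rank (Theorem~\ref{thm:open}). Thus the primes are algebraically independent functions on $\Spec$, and $\Spec$ has no smooth description with finitely many parameters (Corollary~\ref{cor:dim}).

\item The spectral points above are obtained by duality. In addition, we construct explicit, pairwise different spectral points $\vartheta_\beta$, $0<\beta\leq1$, by semidefinite programming (Theorem~\ref{thm:theta}). They depend on the values of the entries, and can exceed both the rank and $F$.
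\end{enumerate}

\paragraph{Organization} Section~\ref{sec:prelim} recalls Strassen's theorem, related work and some classical tools. Section~\ref{sec:main} proves the first two results, and Section~\ref{sec:theta} the third. One entropy estimate used in Section~\ref{sec:main} is proved in Appendix~\ref{app}.

\section{Strassen's spectral theorem and classical tools}
\label{sec:prelim}

It is shown in~\cite{CLT} that $\leqk$ is a Strassen preorder. Hence the following applies.

\begin{theorem}[\cite{Str88}, see also {\cite[Chapter 2]{Zui18}}]
\label{thm:strassen}
The set $\Spec$ is compact for pointwise convergence. We have $\phi(A)\leq\phi(B)$ for all $\phi\in\Spec$ if and only if $A^{\otimes N}\leqk\id_{c_N}\otimes B^{\otimes N}$ for some integers $c_N=e^{o(N)}$.
\end{theorem}

The size and shape of other asymptotic spectra have received much attention. For complex tensors, the quantum functionals~\cite{CVZ23} form a family of spectral points with finitely many parameters. The spectrum of graphs~\cite{Zui19} is uncountable~\cite{Vra21}, and so is its entanglement-assisted version~\cite{MD26}. Connectedness results for tensors and graphs appear in~\cite{VZ26}. Asymptotic equivalence of graphs is studied in~\cite{BBZ24}, where certain infinite graphs are shown to be asymptotically equivalent without being equivalent. For nonnegative matrices, the closest earlier results we know are those of~\cite{CLT}.

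We use three classical facts about square nonnegative matrices.
\begin{enumerate}
\item[(F1)] A matrix has total support if and only if it equals $D_1QD_2$ with $Q$ doubly stochastic and $D_1,D_2$ positive diagonal (Sinkhorn and Knopp~\cite{SK67}).
\item[(F2)] A doubly stochastic matrix of order $m$ has permanent at least $m!/m^m>e^{-m}$ (Egorychev~\cite{Ego81}, Falikman~\cite{Fal81}).
\item[(F3)] Suppose a permutation $f$ maximizes $\prod_jX(f(j),j)$ and the maximum is positive. Then there are positive $\alpha_i,\beta_j$ with $X(i,j)\leq\alpha_i\beta_j$ for all $i,j$, with equality when $i=f(j)$ (Egerv\'ary's duality for the assignment problem).
\end{enumerate}

\section{Asymptotic spectrum of nonsingular matrices}
\label{sec:main}

\subsection{Statements}

Throughout this section and the appendix, $G_1,\dots,G_k$ are fixed distinct primes, of orders $d_1,\dots,d_k$.

\begin{theorem}
\label{thm:open}
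There is $\eta_0>0$, depending on $G_1,\dots,G_k$, such that for $0<\eta<\eta_0$ the vector
\[
\bigl(d_i\,|\det G_i|^{\eta/d_i}\bigr)_{i=1}^k
\]
is an interior point of $\{(\phi(G_1),\dots,\phi(G_k)):\phi\in\Spec\}\subseteq\RR^k$.
\end{theorem}

\begin{theorem}
\label{thm:complete}
Two nonsingular nonnegative matrices $A,B$ with total support are asymptotically equivalent if and only if $A\cong B$.
\end{theorem}

Before proving these theorems, we need to understand restrictions between products of primes. Put $G_0=\id_2$ and $d_0=2$. For $a\in\NN^{k+1}$ and $w\in\RR^{k+1}$, define
\[
G^a=\bigotimes_{i=0}^kG_i^{\otimes a_i},\qquad
\rho(w)=\sum_{i=0}^kw_i\log d_i,\qquad
\delta(w)=\sum_{i=0}^k\frac{w_i}{d_i}\log|\det G_i|.
\]
The matrix $G^a$ has order $e^{\rho(a)}$, and $\delta(a)$ is the average logarithm of its singular values. The matrix $\mu_a=e^{-\rho(a)}G^a$ is a product probability distribution on pairs (row, column).

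The notation $O(\cdot)$, $o(\cdot)$ refers to a sequence of instances with a parameter $L\to\infty$. We will use the following consequence of Hoeffding's inequality.
\begin{enumerate}
\item[(H)] Consider a list of $n$ real numbers such that a uniformly random item is a sum of $O(L)$ independent, uniformly bounded terms. If $s\geq ne^{-o(L)}$, then all but $o(s)$ items are within $o(L)$ of the mean.
\end{enumerate}
Indeed, at most $2ne^{-c\varepsilon^2L}$ items deviate by more than $\varepsilon L$, and we may let $\varepsilon\to0$ slowly.

The first ingredient says that one distribution cannot be close to two different products. Its proof is given in Appendix~\ref{app}.

\begin{proposition}
\label{prop:entropy}
Let $a,b\in\NN^{k+1}$ have entries $O(L)$. Let $\nu$ be a distribution on $S\times T$, where $S$ and $T$ are sets of rows and columns of $G^b$. Let $\nu'$ be its image under $f\times g$, where $f$ and $g$ are injections of $S$ and $T$ into the rows and the columns of $G^a$. If $D(\nu\|\mu_b)=o(L)$ and $D(\nu'\|\mu_a)=o(L)$, then $\|a-b\|_\infty=o(L)$.
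\end{proposition}

The plan is to extract such a $\nu$ from any restriction that loses neither rank nor determinant. Strassen's theorem then turns this obstruction into spectral points.

\subsection{Large nonsingular submatrices}

A large submatrix of $G^b$ may carry no mass at all, because primes may have zero entries. The next lemma shows that a large \emph{nonsingular} submatrix carries a large and evenly spread mass. It is related to the set hitting problems of~\cite{HHM18}.

\begin{lemma}
\label{lem:minor}
Let $b$ have entries $O(L)$, and let $G^b[S,T]$ be a nonsingular submatrix of order $s\geq e^{\rho(b)-o(L)}$. Then there is a distribution $\nu$ on $S\times T$, with uniform marginals, such that $D(\nu\|\mu_b)=o(L)$.
\end{lemma}

\begin{proof}
Fix an integer $m\geq1$. By grouping equal factors $m$ at a time, write $G^b$, up to permutations, as $\bigotimes_jB_j^{\otimes q_j}$. Here the $B_j$ run through the fixed list of matrices $G_i^{\otimes m}$ and $G_i$, and
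\[
q:=\sum_jq_j\leq \|b\|_1/m+(k+1)m.
\]
Let $m_j$ be the order of $B_j$. Let $Z_j$ be obtained from $B_j$ by replacing each positive entry with a new indeterminate, and put
\[
P=\det\Bigl(\bigl(\textstyle\bigotimes_jZ_j^{\otimes q_j}\bigr)[S,T]\Bigr).
\]
This is a nonzero polynomial with integer coefficients, homogeneous of degree $sq_j$ in $Z_j$.

We first show that $P$ is almost a product of determinants. The polynomial $\det Z_j$ is nonzero and has degree at most one in each variable, so it is squarefree. Let $\pi$ be one of its irreducible factors. Localizing the polynomial ring over $\mathbb Q$ at $(\pi)$ gives a discrete valuation ring, over which $Z_j$ has Smith normal form $\mathrm{diag}(1,\dots,1,\pi)$. Over this ring, the whole Kronecker product therefore factors through a diagonal matrix of powers of $\pi$, in which a uniformly random exponent is binomial with parameters $q_j$ and $1/m_j$. By (H), any $s$ of these exponents sum to at least $s(q_j/m_j-o(L))$. By the Cauchy--Binet formula, $\pi$ divides $P$ to at least that order. Hence
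\begin{equation}
\label{eq:factor}
P=P_0\prod_j(\det Z_j)^{p_j},\qquad 0\leq p_j\leq sq_j/m_j,\qquad \deg P_0=o(sL),
\end{equation}
and $P_0\neq0$ has integer coefficients by Gauss's lemma.

Next we choose values for the indeterminates. If the entries $\sqrt{B_j(x,y)}$ receive independent uniform signs, the expected squared determinant is $\per B_j$ (an observation of Godsil and Gutman~\cite{GG81}). By (F2), some signing $Z_j^*$ has $(\det Z_j^*)^2>e^{-m_j}$. Choose $\gamma\in(0,1)$, independent of $L$, such that on the closed complex polydisc of radius $\gamma$ around $Z^*$ we have
\[
|\det Z_j|^2\geq e^{-m_j},\qquad |Z_j(x,y)|^2\leq2B_j(x,y).
\]
Translating the variables does not change the top-degree coefficients of $P_0$, and one of these is a nonzero integer. By Cauchy's estimate, some point $Z$ of the polydisc has $|P_0(Z)|\geq\gamma^{\deg P_0}=e^{-o(sL)}$. At this point let $C=2^{-q/2}(\bigotimes_jZ_j^{\otimes q_j})[S,T]$. By~\eqref{eq:factor},
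\[
|C(x,y)|^2\leq G^b(x,y),\qquad |\det C|^{2/s}\geq e^{-2q-o(L)}.
\]

Finally, in both $C$ and $G^b[S,T]$, put zeros at all positions that lie in no perfect matching of $\supp(G^b[S,T])$. This does not change $\det C$. By (F1), the second matrix becomes $D_1QD_2$ with $Q$ doubly stochastic. The rows of $D_1^{-1/2}CD_2^{-1/2}$ now have norm at most one, so $|\det C|^2\leq\det(D_1D_2)$ by Hadamard's inequality. The distribution $\nu=Q/s$ has uniform marginals, and
\[
D(\nu\|\mu_b)=\rho(b)-\log s-\tfrac1s\log\det(D_1D_2)\leq2\|b\|_1/m+o(L).
\]
Since $m$ is arbitrary, the minimum of $D(\nu\|\mu_b)$ over all $\nu$ with uniform marginals is $o(L)$.
\end{proof}

\subsection{Restrictions between products of primes}

We can now show that changing the prime factors always costs rank or determinant. Write $\mathbf 1$ for the all-ones vector in $\NN^{k+1}$.

\begin{proposition}
\label{prop:loss}
There is $\theta>0$ with the following property. Let $L\geq1/\theta$ be an integer and $a=3L\mathbf 1$. Suppose that
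\[
G^a\leqk\bigoplus_{j=1}^KG^{b_j},\qquad K\leq e^{\theta L},\qquad L\leq\|b_j-a\|_\infty\leq2L\ \text{ for all }j.
\]
Then for some $j$ we have both
\[
\rho(b_j-a)\geq-\log(2K)\qquad\text{and}\qquad\max\{\rho(b_j-a),\delta(b_j-a)\}\geq\theta L.
\]
\end{proposition}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\theta\to0$. Along it, $L\to\infty$ and $\log K=o(L)$. Put $n=e^{\rho(a)}$, which is a multiple of $2^{3L}$, and write
\[
G^a=\sum_{j=1}^KX_jG^{b_j}Y_j^\top
\]
with $X_j,Y_j$ nonnegative. The terms with $\rho(b_j-a)<-\log(2K)$ have total rank at most $n/2$. Each remaining term satisfies
\begin{equation}
\label{eq:noloss}
\rho(b_j)=\rho(a)+o(L),\qquad\delta(b_j)\leq\delta(a)+o(L).
\end{equation}

\emph{Step 1: a large minor.} Let $\sigma_i$ denote the $i$th largest singular value, and put $s=\lfloor n/(4K)\rfloor=ne^{-o(L)}$. By (H), $\sigma_{3n/4}(G^a)\geq e^{\delta(a)-o(L)}$. By Weyl's inequality $\sigma_{i+j-1}(M+M')\leq\sigma_i(M)+\sigma_j(M')$, this singular value is at most the sum of the values $\sigma_s$ of the remaining terms. So one of them, say $E=XG^bY^\top$, has $\sigma_s(E)\geq e^{\delta(a)-o(L)}$.

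The squares of the minors of order $s$ of $E$ sum to at least $\sigma_s(E)^{2s}$. A set of size $ne^{o(L)}$ has at most $e^{o(sL)}$ subsets of size $s$. Hence the Cauchy--Binet formula gives sets $S_0,T_0,S,T$ of size $s$ such that $X_*=X[S_0,S]$ and $Y_*=Y[T_0,T]$ satisfy
\[
|\det X_*|\cdot|\det G^b[S,T]|\cdot|\det Y_*|\geq e^{s(\delta(a)-o(L))}.
\]
The middle factor is at most $\prod_{i\leq s}\sigma_i(G^b)$. Since $\sigma_1(G^b)=1$, (H) bounds this product by $e^{s(\delta(b)+o(L))}$. With~\eqref{eq:noloss}, we get
\begin{equation}
\label{eq:dets}
|\det X_*|\cdot|\det Y_*|\geq e^{-o(sL)}.
\end{equation}

\emph{Step 2: two bijections.} For $x\in S$, let $u(x)>0$ be the sum of column $x$ of $X_*$. Let $f:S\to S_0$ be a bijection that maximizes the product of the entries $u_*(x)=X_*(f(x),x)$. Take $\alpha,\beta$ as in (F3), and apply Hadamard's inequality to the columns of the matrix $(X_*(i,x)/\sqrt{\alpha_i})$. This gives
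\[
(\det X_*)^2\leq\prod_i\alpha_i\prod_x\sum_i\frac{X_*(i,x)^2}{\alpha_i}\leq\prod_i\alpha_i\prod_x\beta_xu(x)=\prod_xu_*(x)u(x).
\]
Define $v$, $g:T\to T_0$ and $v_*$ in the same way from $Y_*$. Let $\nu$ be given by Lemma~\ref{lem:minor} for $G^b[S,T]$. Its marginals are uniform, so~\eqref{eq:dets} implies
\begin{equation}
\label{eq:means}
\EE_\nu\log\bigl(u(x)v(y)\bigr)+\EE_\nu\log\bigl(u_*(x)v_*(y)\bigr)\geq-o(L).
\end{equation}

\emph{Step 3: nonnegativity.} We have $E\leq G^a$ entrywise. Summing the entries gives
\[
\sum_{(x,y)\in S\times T}u(x)v(y)\mu_b(x,y)\leq e^{\rho(a)-\rho(b)}=e^{o(L)}.
\]
By Jensen's inequality, $\EE_\nu\log(uv)\leq D(\nu\|\mu_b)+o(L)=o(L)$. Then~\eqref{eq:means} gives $\EE_\nu\log(u_*v_*)\geq-o(L)$. Looking at single entries, we also have
\[
G^a(f(x),g(y))\geq u_*(x)\,G^b(x,y)\,v_*(y).
\]
Thus the image $\nu'$ of $\nu$ under $f\times g$ satisfies
\[
D(\nu'\|\mu_a)\leq D(\nu\|\mu_b)-\EE_\nu\log(u_*v_*)+\rho(a)-\rho(b)\leq o(L).
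\]
Proposition~\ref{prop:entropy} yields $\|a-b\|_\infty=o(L)$, which contradicts $\|a-b\|_\infty\geq L$.
\end{proof}

\subsection{Proof of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
Take $\theta$ from Proposition~\ref{prop:loss}, and consider the compact set
\[
\mathcal C=\{w\in\RR^{k+1}:1\leq\|w\|_\infty\leq2,\ \rho(w)\geq0,\ \max\{\rho(w),\delta(w)\}\geq\theta\}.
\]
For all small $\eta>0$, the form $\rho+\eta\delta$ is positive on $\mathcal C$. Indeed, it is at least $\theta/2$ where $\rho\geq\theta$, and at least $\eta\theta$ elsewhere. All nearby linear forms are then positive on $\mathcal C$ as well. For $\phi\in\Spec$, put $\ell_\phi(w)=\sum_iw_i\log\phi(G_i)$. Both $\ell_\phi$ and $\rho+\eta\delta$ take the value $\log2$ on the basis vector $e_0$. It therefore suffices to prove the following claim: \emph{every linear form $\psi$ that is positive on $\mathcal C$ and has $\psi(e_0)=\log2$ equals $\ell_\phi$ for some $\phi\in\Spec$.}

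Suppose not. Then $\psi$ and $\ell_\phi$ are linearly independent for each $\phi$, so some $w\in\ZZ^{k+1}$ has $\psi(w)<0<\ell_\phi(w)$. By compactness of $\Spec$, there is a finite set $\mathcal W\subset\ZZ^{k+1}$ on which $\psi<0$, such that $\max_{w\in\mathcal W}\ell_\phi(w)>0$ for every $\phi$.

Fix $\varepsilon>0$ with $2\varepsilon\|\psi\|_1\leq\theta$. After multiplying $\mathcal W$ by a large integer, we may assume that $\psi\leq-\varepsilon^{-1}\log(2|\mathcal W|)$ on $\mathcal W$. Choose $h\in\NN^{k+1}$ with $h+\mathcal W\subset\NN^{k+1}$. Then $\phi(G^h)\leq\phi(\bigoplus_{w\in\mathcal W}G^{h+w})$ for all $\phi$. By Theorem~\ref{thm:strassen}, for some $N\geq1$,
\[
G^{Nh}\leqk\id_{2^N}\otimes\Bigl(\bigoplus_{w\in\mathcal W}G^{h+w}\Bigr)^{\otimes N}.
\]
Expand the right side and multiply by $G^{b-Nh}$. We obtain $R=(2|\mathcal W|)^N$ integer vectors $v_1,\dots,v_R$ such that
\begin{equation}
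\label{eq:rule}
G^b\leqk\bigoplus_{j=1}^RG^{b+v_j}\quad\text{for all }b\geq Nh,\qquad\psi(v_j)\leq-\varepsilon^{-1}\log R.
\end{equation}

Let $L$ be an integer larger than $1/\theta$, $1/\varepsilon$, $\|Nh\|_\infty$ and all $\|v_j\|_\infty$. Start from $G^a$ with $a=3L\mathbf 1$, and keep applying~\eqref{eq:rule} to every summand $G^b$ with $\|b-a\|_\infty<L$. All summands that occur have $\|b-a\|_\infty\leq2L$, and each step lowers $\psi(b)$ by at least $\varepsilon^{-1}\log R$. So the process stops at depth at most $2\varepsilon L\|\psi\|_1/\log R$. It ends with $K\leq e^{2\varepsilon L\|\psi\|_1}$ summands, each of which satisfies $L\leq\|b-a\|_\infty\leq2L$ and $\psi(b-a)<0$.

By Proposition~\ref{prop:loss}, for one of these summands the vector $w_\varepsilon=(b-a)/L$ satisfies
\[
\rho(w_\varepsilon)\geq-\varepsilon(2\|\psi\|_1+\log2),\qquad\max\{\rho(w_\varepsilon),\delta(w_\varepsilon)\}\geq\theta.
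\]
As $\varepsilon\to0$, any limit point $w$ of the vectors $w_\varepsilon$ lies in $\mathcal C$ and has $\psi(w)\leq0$. This contradiction proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
If $A\cong B$, each is a restriction of the other, so they are asymptotically equivalent. For the converse, by (F1) we may assume that $A$ and $B$ are doubly stochastic. Their connected components are nonsingular and doubly stochastic. By induction on the order, each component is, up to permutations, a Kronecker product of primes, the empty product being $\id_1$. Let $G_1,\dots,G_k$ be the distinct primes that occur. Then $A\cong p(G_1,\dots,G_k)$ and $B\cong q(G_1,\dots,G_k)$ for some polynomials $p,q$ with coefficients in $\NN$, evaluated with $\oplus$ and $\otimes$. If $A$ and $B$ are asymptotically equivalent, Theorem~\ref{thm:open} shows that $p$ and $q$ agree on a nonempty open set. Hence $p=q$ and $A\cong B$.
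\end{proof}

Call a family $(\phi_t)$ of spectral points, indexed by an open subset of $\RR^p$, \emph{smooth} if $t\mapsto\phi_t(A)$ is continuously differentiable for every $A$.

\begin{corollary}
\label{cor:dim}
For every $p$, the spectrum $\Spec$ is not a countable union of smooth families with at most $p$ parameters.
\end{corollary}

\begin{proof}
On $p+1$ distinct primes, the values of such a union form a null set in $\RR^{p+1}$. Apply Theorem~\ref{thm:open}.
\end{proof}

\begin{remark}
The incidence matrices of two nonisomorphic projective planes of the same order have the same singular values and the same fractional cover number. They are nonsingular and have total support, so by Theorem~\ref{thm:complete} some spectral point tells them apart.
\end{remark}

\section{Some explicit elements in the asymptotic spectrum}
\label{sec:theta}

In this section we give a continuum of spectral points by a formula. The construction is modelled on the Lov\'asz number~\cite{Lov79}. Fawzi and Parrilo~\cite{FP16} used a related semidefinite program to bound the nonnegative rank, and the exponent $\beta$ below is in the spirit of Dalai's weighted theta function~\cite{Dal13}.

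Let $A\neq0$ be a nonnegative matrix of any shape. For $e=(x,y)$ and $e'=(x',y')$ in $\supp(A)$, define the cross-ratio
\[
K_A(e,e')=\frac{A(x,y')A(x',y)}{A(x,y)A(x',y')}.
\]
This is a symmetric matrix with ones on its diagonal. Fix $0<\beta\leq1$, and write $\|W\|_A=\sum_{e,e'}|W(e,e')|K_A(e,e')^\beta$. Put $\vartheta_\beta(0)=0$ and
\begin{equation}
\label{eq:theta}
\vartheta_\beta(A)=\min\bigl\{t:\exists\,M\succeq J,\ |M(e,e')|\leq tK_A(e,e')^\beta\ \text{for all }e,e'\bigr\}
=\max_{0\neq W\succeq0}\frac{\langle J,W\rangle}{\|W\|_A}.
\end{equation}
To see that the two expressions agree, apply the minimax theorem to $\langle M-J,W\rangle$. Here $M$ ranges over the symmetric matrices that obey the entrywise bounds, and $W\succeq0$ has trace one. It shows that $t$ is feasible exactly when $t\|W\|_A\geq\langle J,W\rangle$ for all $W\succeq0$.

\begin{theorem}
\label{thm:theta}
For $0<\beta\leq1$, the function $\vartheta_\beta$ belongs to $\Spec$. These points are pairwise different, since for $0<c<1$,
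\[
\vartheta_\beta\begin{pmatrix}1&c\\c&1\end{pmatrix}=\frac2{1+c^{2\beta}}.
\]
\end{theorem}

\begin{proof}
Clearly $\vartheta_\beta(\id_1)=1$, and we may assume that the matrices below are nonzero.

\emph{Multiplicativity.} We have $K_{A\otimes B}=K_A\otimes K_B$. Taking Kronecker products of optimal solutions in each of the two programs~\eqref{eq:theta} gives the two inequalities.

\emph{Additivity.} We have $K_{A_1\oplus A_2}=K_{A_1}\oplus K_{A_2}$. Put $t_i=\vartheta_\beta(A_i)$ and $t=t_1+t_2$. If $M_1,M_2$ are optimal, then $(t/t_1)M_1\oplus(t/t_2)M_2\succeq J$ by the Cauchy--Schwarz inequality. So $\vartheta_\beta(A_1\oplus A_2)\leq t$. Conversely, scale optimal matrices $W_i$ so that $\|W_i\|_{A_i}=t_i$. Then $W_i$ is the Gram matrix of a family of vectors whose sum has length $t_i$. Place the two families so that their sums point in the same direction. Their joint Gram matrix $W$ has $\langle J,W\rangle=t^2$ and $\|W\|_{A_1\oplus A_2}=t$.

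\emph{Monotonicity.} Let $A=XBY^\top$. For $(x,y)\in\supp(A)$ and $(i,j)\in\supp(B)$, put
\[
\Pi\bigl((x,y),(i,j)\bigr)=X(x,i)B(i,j)Y(y,j)/A(x,y).
\]
The rows of $\Pi$ sum to one. Moreover,
\[
(\Pi K_B\Pi^\top)(e,e')\leq\sum_{i,j,i',j'}\frac{X(x,i)B(i,j')Y(y',j')\cdot X(x',i')B(i',j)Y(y,j)}{A(x,y)A(x',y')}=K_A(e,e').
\]
Suppose that $(t,M)$ is feasible for $B$. Then $\Pi M\Pi^\top\succeq J$, and by concavity of $s\mapsto s^\beta$ its entries are at most $tK_A(e,e')^\beta$ in absolute value. So $t$ is feasible for $A$.

\emph{The value.} Let $e=(1,1)$ and $e'=(2,2)$. Then $K_A(e,e')=c^2$, and all other cross-ratios are at least one. Taking $W$ to be the all-ones matrix on $\{e,e'\}$ gives the lower bound $t=2/(1+c^{2\beta})$. The matrix $M=J+(t-1)(1_e-1_{e'})(1_e-1_{e'})^\top$ attains it.
\end{proof}

\begin{remark}
Let $A$ have rows $1100$, $1010$, $0101$, $0011$, as in~\cite{CLT}, and let $0<\varepsilon<1/9$. Then $A+\varepsilon J$ has rank $3$ and fractional cover number $1$. Its cross-ratios between distinct positions among $(1,1),(2,3),(3,2),(4,4)$ are at most $\varepsilon$. Hence $\vartheta_1(A+\varepsilon J)\geq4/(1+3\varepsilon)>3$.
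\end{remark}

\appendix
\section{Proof of technical lemmas}
\label{app}

This appendix proves Proposition~\ref{prop:entropy}. From now on $X$ and $Y$ denote random variables.

\subsection{Copy schemes}

Given a finite family of random variables and a nonempty subfamily $C$, to \emph{copy over $C$} is to adjoin a copy of the other variables that is conditionally independent of them given $C$. This operation goes back to Zhang and Yeung~\cite{ZY98}, and entropies of extensions are used as asymptotic invariants in~\cite{MP17}. A \emph{scheme} is a fixed finite sequence of such operations, starting from a pair $(X,Y)$. It can be run on any distribution of $(X,Y)$, and it commutes with products of distributions. A \emph{copy entropy} is a functional $\Phi$ that runs a fixed scheme and returns the joint entropy of a fixed nonempty set of the resulting variables. It is unchanged by injective relabelings of $X$ and $Y$.

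\begin{lemma}
\label{lem:stable}
Let $\Phi$ be a copy entropy. If $a$ has entries $O(L)$ and $D(\nu\|\mu_a)=o(L)$, then $\Phi(\nu)=\sum_ia_i\Phi(G_i/d_i)+o(L)$.
\end{lemma}

\begin{proof}
Let $\bar\nu$ and $\bar\mu$ be the laws of the selected variables when the scheme is run on $\nu$ and on $\mu_a$. By the chain rule, one copy operation at most doubles the relative entropy. So $D(\bar\nu\|\bar\mu)=o(L)$. Under $\bar\mu$, the function $-\log\bar\mu$ is a sum of $O(L)$ independent bounded terms. The variational formula for relative entropy and Hoeffding's lemma give, for all real $t$,
\[
t\bigl(\EE_{\bar\nu}[-\log\bar\mu]-H(\bar\mu)\bigr)\leq D(\bar\nu\|\bar\mu)+O(t^2L).
\]
Taking small $t$ of both signs, we obtain $H(\bar\nu)=\EE_{\bar\nu}[-\log\bar\mu]-D(\bar\nu\|\bar\mu)=H(\bar\mu)+o(L)$. Finally, $H(\bar\mu)=\sum_ia_i\Phi(G_i/d_i)$.
\end{proof}

In the setting of Proposition~\ref{prop:entropy}, we have $\Phi(\nu)=\Phi(\nu')$. Hence every limit point $c\in\RR^{k+1}$ of $(a-b)/L$ satisfies
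\begin{equation}
\label{eq:relation}
\sum_{i=0}^kc_i\,\Phi(G_i/d_i)=0\qquad\text{for every copy entropy }\Phi.
\end{equation}
It remains to show that~\eqref{eq:relation} forces $c=0$. We use schemes to simulate Gaussian observations, and expand their mutual information in terms of graphs.

Below, $G$ is any one of $G_1,\dots,G_k$, its order is $d$, and $Z=(X,Y)$ has law $G/d$. All schemes and subsequences are chosen for the $k$ primes simultaneously. A subscript $i$ indicates the value of a quantity for $G_i$.

\subsection{Weak observations}

For a random variable $\Omega$ and $z\in\supp(G)$, define
\[
\xi(z)=\frac{\Pr[Z=z\mid\Omega]}{\Pr[Z=z]}-1,\quad
\xi^1(x)=d\Pr[X=x\mid\Omega]-1,\quad
\xi^2(y)=d\Pr[Y=y\mid\Omega]-1.
\]
These variables are centered, and bounded independently of $\Omega$. The last two are averages of the $\xi(z)$.

\begin{lemma}
\label{lem:weak}
There are $C,\gamma>0$ and, for each $n\geq1$, a scheme producing a tuple $\Omega$ such that $\|\xi(z)\|_4\leq Cn^{-1/2}$ for all $z$, and $\|\xi^j(x)-\xi^j(x')\|_2\geq\gamma n^{-1/2}$ for $j=1,2$ and all $x\neq x'$.
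\end{lemma}

\begin{proof}
Let $Q_m=(GG^\top)^m$. It is nonsingular, and $Q_m\to J/d$ because $\supp(G)$ is connected. For large $m$, define
\[
\mathcal L_m=\Bigl\{w\in\ZZ^d:\sum_xw_x\log Q_m(x,\cdot)\text{ is a constant function}\Bigr\}.
\]
The group $\ZZ^d/\mathcal L_m$ is torsion-free, and $e_x-e_{x'}\notin\mathcal L_m$ for $x\neq x'$. Along a subsequence, the indicator functions of $\mathcal L_m$ converge pointwise to that of a subgroup $\mathcal L$ with the same two properties. Let $\ell(x)$ be the image of $e_x$ in $\RR^d/\mathrm{span}(\mathcal L)$. Then $\ell$ is injective, and an integer vector $w$ has $\sum_xw_x\ell(x)=0$ exactly when $w\in\mathcal L$.

By copying alternately over the newest row variable and the newest column variable, produce $W$ such that $(X,W)$ has law $Q_m/d$. Copy over $W$ to get $X_1=X,X_2,\dots,X_n$, conditionally i.i.d.\ given $W$. Then copy $r$ times over $(X_1,\dots,X_n)$, and let $U$ be the tuple of the $r$ new copies of $W$.

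The tuple $U$ depends on $(X_1,\dots,X_n)$ only through the posterior law of $W$. As $r\to\infty$, it determines this posterior with probability tending to one. Two sequences have the same posterior exactly when their count vectors differ by an element of $\mathcal L_m$. So, as $r\to\infty$ and then $m\to\infty$ along the subsequence, the vector with entries $\zeta(x)=d\Pr[X=x\mid U]-1$ converges in law to the vector with entries
\[
\bar\zeta(x)=d\Pr[X_1=x\mid\Sigma]-1,\qquad\Sigma=\ell(X_1)+\dots+\ell(X_n),
\]
where now the $X_l$ are independent and uniform. By symmetry, $\bar\zeta(x)=\EE[dN_x/n-1\mid\Sigma]$, where $N_x$ counts the occurrences of $x$. Hence $\|\bar\zeta(x)\|_4=O(n^{-1/2})$. Also
\[
\EE\bigl[(\bar\zeta(x)-\bar\zeta(x'))(\Sigma-\EE\Sigma)\bigr]=\ell(x)-\ell(x')\neq0.
\]
By the Cauchy--Schwarz inequality, $\|\bar\zeta(x)-\bar\zeta(x')\|_2$ is at least a positive constant times $n^{-1/2}$. For each $n$, choose $m$ and $r$ so that $\zeta$ obeys both bounds up to a factor of two.

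Construct $U'$ and $\zeta'$ from $Y$ in the same way. Replacing $U$ by a copy over $X$, and then $U'$ by a copy over $Y$, makes $U-X-Y-U'$ a Markov chain. For $\Omega=(U,U')$, Bayes' rule gives
\[
1+\xi(x,y)=\frac{(1+\zeta(x))(1+\zeta'(y))}{1+d^{-1}\sum_{x',y'}G(x',y')\zeta(x')\zeta'(y')}.
\]
As $\xi$ is bounded, this gives $|\xi(z)|=O(\max|\zeta|+\max|\zeta'|)$, and so the first bound. The second follows from $\EE[\xi^1(x)\mid U]=\zeta(x)$ and $\EE[\xi^2(y)\mid U']=\zeta'(y)$.
\end{proof}

Pass to a subsequence of $n$ along which, for $j=1,2$,
\[
n\,\EE[\xi^j(x)\xi^j(x')]\to\langle u^j(x),u^j(x')\rangle,
\]
where the vectors $u^j(x)$ span a Euclidean space $V^j$. Each map $u^j$ is injective, and $\sum_xu^j(x)=0$. Let $V=V^1\oplus V^2$ be the orthogonal sum, with projections $\pi_1,\pi_2$, and put $u(x,y)=u^1(x)+u^2(y)$.

Fix $q\geq2$, and let $\mathbf Z=(Z_1,\dots,Z_q)$ consist of independent copies of $Z$. A \emph{probe} is a pair $s=(I,j)$, where $I\subseteq\{1,\dots,q\}$ has one or two elements and $j\in\{1,2\}$. Put $v_s(\mathbf z)=\sum_{a\in I}\pi_ju(z_a)$. For numbers $t_s\geq0$ and independent standard Gaussian vectors $g_s$ in $V$, define
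\[
\Lambda(\mathbf z)=\exp\sum_s\Bigl(\sqrt{t_s}\,\langle v_s(\mathbf z),g_s\rangle-\frac{t_s}2\|v_s(\mathbf z)\|^2\Bigr),\qquad\bar\Lambda=\EE_{\mathbf Z}\Lambda(\mathbf Z).
\]
The mutual information between $\mathbf Z$ and the observations $\sqrt{t_s}\,v_s(\mathbf Z)+g_s$ is
\[
\mathcal I(t)=\sum_s\frac{t_s}2\EE\|v_s(\mathbf Z)\|^2-\EE[\bar\Lambda\log\bar\Lambda].
\]

\begin{lemma}
\label{lem:gauss}
If~\eqref{eq:relation} holds, then $c_0=0$ and $\sum_{i\geq1}c_i\mathcal I_i(t)=0$ for all $t\geq0$.
\end{lemma}

\begin{proof}
Let $t\neq0$. Run the scheme of Lemma~\ref{lem:weak}, and copy over $\Omega$ to get $q$ conditionally independent copies of $Z$. Their joint law $P_n$ tends to that of $\mathbf Z$. For each probe $s=(I,j)$, copy $\lfloor t_sn\rfloor$ times over the $j$th coordinates of the copies indexed by $I$, and call the new copies of $\Omega$ observations. Given $\mathbf z$, the observations are independent. Relative to the law of $\Omega$, an observation of type $s$ has density
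\[
\frac{\prod_{a\in I}(1+\xi^j(z_a^j))}{\EE\prod_{a\in I}(1+\xi^j(z_a^j))}=1+\omega,\qquad\omega=\sum_{a\in I}\xi^j(z_a^j)+O_{L^2}(1/n),
\]
where $z_a^j$ is the $j$th coordinate of $z_a$. Here $\EE\omega=0$ and $\|\omega\|_4=O(n^{-1/2})$.

Work under the reference measure that makes all observations independent copies of $\Omega$, and sum over those of type $s$. Lyapunov's theorem gives $\sum\omega\to\sqrt{t_s}\langle v_s(\mathbf z),g_s\rangle$ in law, jointly in $\mathbf z$ and $s$. The fourth moment bound gives $\sum\omega^2\to t_s\|v_s(\mathbf z)\|^2$ and $\max|\omega|\to0$ in probability. Expanding $\log(1+\omega)$, as in Le Cam's local asymptotic normality, shows that the total likelihoods $\Lambda_n(\mathbf z)$ converge jointly in law to $\Lambda(\mathbf z)$. Their second moments are $(1+O(1/n))^{O(n)}=O(1)$.

Put $\bar\Lambda_n=\sum_{\mathbf z}P_n(\mathbf z)\Lambda_n(\mathbf z)$. The mutual information between the $q$ copies and the observations is
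\[
\EE\Bigl[\sum_{\mathbf z}P_n(\mathbf z)\Lambda_n(\mathbf z)\log\Lambda_n(\mathbf z)-\bar\Lambda_n\log\bar\Lambda_n\Bigr],
\]
and it tends to $\mathcal I(t)$ by uniform integrability. It is a linear combination of three copy entropies. For $G_0/2$ it equals $\log2$, because all variables are then the same uniform bit. So~\eqref{eq:relation} gives $c_0\log2+\sum_{i\geq1}c_i\mathcal I_i(t)=0$. Letting $t\to0$ shows that $c_0=0$.
\end{proof}

\subsection{Expansion in graphs}

A \emph{graph} is now a finite multigraph without isolated vertices, with loops allowed, whose edges are colored $1$ or $2$. It is \emph{nonseparable} if it is connected, loopless and has no cut vertex. A \emph{splitting} of $\Gamma$ is obtained by partitioning the half-edges at each vertex and making each part a vertex.

Let $\kappa_m\in V^{\otimes m}$ be the $m$th cumulant tensor of $u(Z)$, so that $\kappa_1=0$. Define $\kappa(\Gamma)\in\RR$ by placing $\kappa_m$ at each vertex of degree $m$, and contracting each edge of color $j$ through $\pi_j$. An uncolored edge stands for the sum over both colors. We write $\kappa(\Gamma)_i$ for the value at $G_i$.

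\begin{lemma}
\label{lem:nonsep}
If~\eqref{eq:relation} holds, then $\sum_{i\geq1}c_i\kappa(\Gamma)_i=0$ for every nonseparable graph $\Gamma$ with at least two edges.
\end{lemma}

\begin{proof}
Let $\{1,\dots,q\}$ be the vertex set. We use the replica method, at the level of Taylor coefficients. For an integer $p\geq1$ and independent copies $\mathbf Z^1,\dots,\mathbf Z^p$ of $\mathbf Z$, Gaussian integration gives
\begin{equation}
\label{eq:replica}
\EE\bar\Lambda^p=\EE\exp\sum_st_s\sum_{\alpha<\beta}\langle v_s(\mathbf Z^\alpha),v_s(\mathbf Z^\beta)\rangle.
\end{equation}
In particular, $\EE(\bar\Lambda-1)^m$ is entire in $t$. Since $\EE|\bar\Lambda-1|^m=O(\|t\|^{m/2})$ for small $t\geq0$, its Taylor series has no terms of degree below $m/2$. The identity $\EE\bar\Lambda^p=\sum_m\binom pm\EE(\bar\Lambda-1)^m$ therefore shows that each Taylor coefficient of~\eqref{eq:replica} is a polynomial in $p$. For every $r\geq1$ we have, uniformly in $x\geq0$,
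\[
x\log x=\sum_{m\leq r}\frac{\partial}{\partial p}\binom pm\Big|_{p=1}(x-1)^m+O(|x-1|^{r+1}).
\]
Thus $\EE[\bar\Lambda\log\bar\Lambda]$ has an asymptotic expansion at $t=0$, equal to the formal series $\partial_p\EE\bar\Lambda^p|_{p=1}$. As $\EE\bar\Lambda=1$, this is also $\partial_p\log\EE\bar\Lambda^p|_{p=1}$. By Lemma~\ref{lem:gauss}, the formal series $\sum_{i\geq1}c_i\,\partial_p\log\EE\bar\Lambda_i^p|_{p=1}$ has no terms of degree two or more.

This property survives any linear substitution. Take a variable $\tau_e$ for each edge of $\Gamma$. For $a\neq b$, replace $t_{(\{a,b\},j)}$ by the sum of the $\tau_e$ over the edges $ab$ of color $j$. Replace $t_{(\{a\},j)}$ by minus the sum of the $\tau_e$ over the edges of color $j$ at $a$. The exponent in~\eqref{eq:replica} becomes $\sum_e\tau_eT_e$, where, for an edge $e=ab$ of color $j$,
\[
T_e=\sum_{\alpha\neq\beta}\langle u(Z_a^\alpha),\pi_ju(Z_b^\beta)\rangle.
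\]
The coefficient of $\prod_e\tau_e$ in the logarithm is the joint cumulant of the $T_e$. By the Leonov--Shiryaev formula~\cite{LS59}, a joint cumulant of products is the sum, over the partitions of the factors that connect all the products, of the products of the cumulants of the parts. Here the factors are half-edges. By independence, all half-edges in one part must have the same vertex $a$ and the same label $\alpha$. The two ends of an edge have different labels. So the coefficient equals
\[
\sum_{\Gamma'\text{ a connected splitting of }\Gamma}\chi_{\Gamma'}(p)\,\kappa(\Gamma'),
\]
where $\chi_{\Gamma'}$ is the chromatic polynomial. For a connected loopless graph with at least two vertices, $\chi'(1)\neq0$ if and only if there is no cut vertex~\cite{Cra67,WZ84}. Hence
\[
\sum_{\Gamma'\text{ a nonseparable splitting of }\Gamma}\chi'_{\Gamma'}(1)\sum_{i\geq1}c_i\kappa(\Gamma')_i=0,
\]
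and the coefficient of the trivial splitting $\Gamma'=\Gamma$ is nonzero. All other splittings have the same number of edges and more vertices. Downward induction on the number of vertices finishes the proof.
\end{proof}

To pass to all graphs, we use primality.

\begin{lemma}
\label{lem:algebra}
The algebra $\mathcal A$ generated by $\pi_1,\pi_2$ and the symmetric matrices $\kappa_{m+2}(w,\dots,w,\cdot,\cdot)$, for $m\geq1$ and $w\in V$, is all of $\mathrm{End}(V)$.
\end{lemma}

\begin{proof}
Let $\Psi(w)=\log\EE e^{\langle w,u(Z)\rangle}$. Its Hessian $\nabla^2\Psi(w)$ is the covariance of $u(Z)$ under an exponential tilt. By analyticity, $\mathcal A$ contains $\nabla^2\Psi(w)-\nabla^2\Psi(0)$ for every $w$. Along a ray that exposes a face of the convex hull of the values of $u(Z)$, the Hessian tends to the covariance conditioned on that face. A vertex gives $\nabla^2\Psi(0)\in\mathcal A$, so all Hessians lie in $\mathcal A$. A face of dimension one then gives $vv^\top\in\mathcal A$ for some $v\neq0$.

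Suppose that $0\neq V'\neq V$ is an invariant subspace. As $\mathcal A$ is closed under transposition, its orthogonal complement $V''$ is also invariant. All Hessians are then block diagonal, so $\Psi(w'+w'')=\Psi(w')+\Psi(w'')$ for $w'\in V'$ and $w''\in V''$. Thus the projections of $u(Z)$ to $V'$ and $V''$ are independent. Let $X',Y'$ be the projections of $u^1(X),u^2(Y)$ to $V'$, and let $X'',Y''$ be those to $V''$. These projections commute with $\pi_1$ and $\pi_2$, so $(X',Y')$ is independent of $(X'',Y'')$. Since $u^1$ and $u^2$ are injective, $G/d$ is, up to permutations, the Kronecker product of the laws of these two pairs. Both factors are square, because $G$ is nonsingular, and both have uniform marginals. Neither has order one, because $u^j$ is centered and spans $V^j$. This contradicts primality.

Hence $\mathcal Av=V$. So $\mathcal A$ contains every rank-one matrix, as these have the form $A_1vv^\top A_2^\top$ with $A_1,A_2\in\mathcal A$.
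\end{proof}

\begin{lemma}
\label{lem:all}
If~\eqref{eq:relation} holds, then $\sum_{i\geq1}c_i\kappa(\Gamma)_i=0$ for every graph $\Gamma$ with at least two edges.
\end{lemma}

\begin{proof}
Let $h\geq2$ be the number of edges. A \emph{block} is a nonseparable graph with $h$ input legs and $h$ output legs (dangling edges), attached at $2h$ distinct vertices. Contracting cumulant tensors as before, with the legs counted in the degrees, turns a block into an operator on $V^{\otimes h}$. A composition of blocks is a block, since two nonseparable graphs joined by at least two disjoint edges form a nonseparable graph. We claim that one linear combination of blocks evaluates to the identity for all $k$ primes.

Consider a tree made of a center and $h$ paths leaving it, each with at least one further vertex. Attach a main leg at the end of each path, and at least one side leg at every vertex. Color the edges and the main legs. The result defines a linear map $N$ from the tensor power of $V$ indexed by the side legs to $V^{\otimes h}$. Gluing the tree to its mirror image along the side legs gives a block, with value $NN^\top$.

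The ranges of these maps $N$ span $V^{\otimes h}$. To see this, note that $\Psi$ grows at most linearly and is not affine, so it is not a polynomial. Hence $\tau=\kappa_{h+m}(w,\dots,w,\cdot,\dots,\cdot)\in V^{\otimes h}$ is nonzero for some $m\geq1$ and $w\in V$. Feeding vectors into the side legs, we find in the span all tensors $(A_1\otimes\dots\otimes A_h)\tau$, where each $A_l$ is a word in the generators of $\mathcal A$ that uses at least one cumulant matrix. These words span a nonzero two-sided ideal of $\mathcal A$, which is $\mathrm{End}(V)$ by Lemma~\ref{lem:algebra}. So the span is $V^{\otimes h}$.

It follows that some finite sum $E$ of blocks $NN^\top$ is positive definite for all $k$ primes. Take a polynomial $f$ with $f(0)=0$ that equals $1$ at all eigenvalues of these $k$ operators. Then $f(E)$ is the claimed combination.

If $\Gamma$ has a vertex of degree one, then $\kappa(\Gamma)=0$. Otherwise, cut all $h$ edges and insert $f(E)$, joining the two halves of the $l$th edge to the $l$th input and the $l$th output. In each resulting graph, every vertex of $\Gamma$ is joined to at least two distinct vertices of a block, so the graph is nonseparable. This writes $\kappa(\Gamma)_i$ as a combination of values of nonseparable graphs, with coefficients independent of $i$. Apply Lemma~\ref{lem:nonsep}.
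\end{proof}

The last step is a form of Lov\'asz's theorem that homomorphism numbers determine a weighted graph~\cite{Lov06}.

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
Let $c$ satisfy~\eqref{eq:relation}. By Lemma~\ref{lem:gauss}, $c_0=0$. For independent copies $Z_a=(X_a,Y_a)$ of $Z$, put
\[
\hom(\Gamma)=\EE\prod_{e=ab}\langle u(Z_a),\pi_{j(e)}u(Z_b)\rangle,
\]
where $j(e)$ is the color of $e$. By the moment--cumulant formula, $\hom(\Gamma)$ is the sum of $\kappa(\Gamma')$ over all splittings of $\Gamma$. So Lemma~\ref{lem:all} gives $\sum_{i\geq1}c_i\hom_i(\Gamma)=0$ for all graphs with at least two edges. These graphs form a semigroup under disjoint union, and each $\hom_i$ is a nonzero multiplicative function on it.

These $k$ functions are different. Indeed, if two of them agree, then they also agree on graphs with one edge, as one sees by taking three disjoint copies. The bounded arrays $(\langle u(Z_a),\pi_ju(Z_b)\rangle)_{a,b\geq1,\,j=1,2}$ of the two primes then have the same moments, and so the same law. Since $u^1$ and $u^2$ are injective, such an array determines which $X_a$ coincide and which $Y_a$ coincide. By the law of large numbers, it almost surely determines $G$ up to permutations of rows and columns. So the two primes are not distinct.

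By Dedekind's lemma, different nonzero multiplicative functions on a semigroup are linearly independent. Hence $c=0$. Every limit point of the bounded sequence $(a-b)/L$ is therefore zero, which proves the proposition.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BBZ24} D. de Boer, P. Buys, J. Zuiddam. The asymptotic spectrum distance, graph limits, and the Shannon capacity. arXiv:2404.16763.
\bibitem{CLT} Y. M. Chee, Q.-T. Le, H. Ta. On the asymptotic nonnegative rank of matrices and its applications in information theory. arXiv:2308.07187.
\bibitem{CVZ23} M. Christandl, P. Vrana, J. Zuiddam. Universal points in the asymptotic spectrum of tensors. \emph{J. Amer. Math. Soc.} 36, 2023.
\bibitem{Cra67} H. H. Crapo. A higher invariant for matroids. \emph{J. Combin. Theory} 2, 1967.
\bibitem{Dal13} M. Dalai. Lower bounds on the probability of error for classical and classical-quantum channels. \emph{IEEE Trans. Inform. Theory} 59, 2013.
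\bibitem{Ego81} G. P. Egorychev. The solution of van der Waerden's problem for permanents. \emph{Adv. Math.} 42, 1981.
\bibitem{Fal81} D. I. Falikman. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. \emph{Math. Notes} 29, 1981.
\bibitem{FP16} H. Fawzi, P. A. Parrilo. Self-scaled bounds for atomic cone ranks: applications to nonnegative rank and cp-rank. arXiv:1404.3240.
\bibitem{GG81} C. D. Godsil, I. Gutman. On the matching polynomial of a graph. In \emph{Algebraic Methods in Graph Theory}, North-Holland, 1981.
\bibitem{HHM18} J. Haz{\l}a, T. Holenstein, E. Mossel. Product space models of correlation: between noise stability and additive combinatorics. \emph{Discrete Analysis}, 2018.
\bibitem{LS59} V. P. Leonov, A. N. Shiryaev. On a method of calculation of semi-invariants. \emph{Theory Probab. Appl.} 4, 1959.
\bibitem{Lov79} L. Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Trans. Inform. Theory} 25, 1979.
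\bibitem{Lov06} L. Lov\'asz. The rank of connection matrices and the dimension of graph algebras. \emph{European J. Combin.} 27, 2006.
\bibitem{Mar80} K. Marton. The problem of isomorphy for general discrete memoryless stationary correlated sources. \emph{Z. Wahrsch. Verw. Gebiete} 53, 1980.
\bibitem{MP17} R. Matveev, J. W. Portegies. Tropical limits of probability spaces, part I. arXiv:1704.00297.
\bibitem{MD26} N. Mghirbi, S. Douglas. The Lov\'asz number is not alone: a continuum of R\'enyi points in the entanglement-assisted spectrum of graphs. arXiv:2610.20775.
\bibitem{SK67} R. Sinkhorn, P. Knopp. Concerning nonnegative matrices and doubly stochastic matrices. \emph{Pacific J. Math.} 21, 1967.
\bibitem{Str88} V. Strassen. The asymptotic spectrum of tensors. \emph{J. Reine Angew. Math.} 384, 1988.
\bibitem{Vra21} P. Vrana. Probabilistic refinement of the asymptotic spectrum of graphs. \emph{Combinatorica} 41, 2021.
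\bibitem{VZ26} P. Vrana, J. Zuiddam. The asymptotic spectrum of tensors is connected. arXiv:2611.34664.
\bibitem{WZ84} E. G. Whitehead, L.-C. Zhao. Cutpoints and the chromatic polynomial. \emph{J. Graph Theory} 8, 1984.
\bibitem{YT20} L. Yu, V. Y. F. Tan. On exact and $\infty$-R\'enyi common informations. \emph{IEEE Trans. Inform. Theory} 66, 2020.
\bibitem{ZY98} Z. Zhang, R. W. Yeung. On characterization of entropy function via information inequalities. \emph{IEEE Trans. Inform. Theory} 44, 1998.
\bibitem{Zui18} J. Zuiddam. \emph{Algebraic complexity, asymptotic spectra and entanglement polytopes}. PhD thesis, University of Amsterdam, 2018.
\bibitem{Zui19} J. Zuiddam. The asymptotic spectrum of graphs and the Shannon capacity. \emph{Combinatorica} 39, 2019.
\end{thebibliography}
\end{document}
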